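# Tracking Time Varying Parameters Without Losing to Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

The online simplified maximum likelihood scheme eventually outperforms the one-observation maximum likelihood estimator (MLE) of a drifting Gaussian mean, provided that its learning rate suits the speed of the drift. Otherwise it can lose without bound. We ask what it costs to remove this danger. Call an online estimator $\varepsilon$-safe if its total mean square error exceeds that of the MLE by at most $\varepsilon$, on every trajectory and over every horizon. We determine the least worst-case regret of such an estimator against the scheme. In units of the scheme's stationary gain per step, it is $\log_2\ln(1/\varepsilon)+O(1)$ in dimension one and the iterated logarithm $\log^*(1/\varepsilon)+O(1)$ in dimension two. In higher dimension it is $O(1)$, even for $\varepsilon=0$. A single safe estimator attains these values for all learning rates at once, up to a term logarithmic in the horizon. We also prove that, in dimensions one and two, no estimator is eventually better than the MLE at each time on all Lipschitz trajectories.

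**Keywords** Online estimation · Maximum likelihood · Non-stationary optimization · Stein's phenomenon · Regret

**Mathematics Subject Classification** 62L12 · 62C15 · 62C20 · 65K10

## 1 Introduction

The estimation of a moving target from noisy data has been approached from several directions. In optimization, gradient schemes with a constant learning rate are shown to stay near a slowly moving optimum [14], [19]. In signal processing, filters are designed to compete with the best linear filter on arbitrary bounded signals [9], [17]. In econometrics, recent work learns the rate of a score-driven filter online [16].

Bernardi, Lanconelli and Lauria [2] proposed a simplified gradient scheme and compared it with the one-observation MLE. They showed that for each Lipschitz constant of the true parameter some learning rate eventually beats this benchmark. They also showed that the scheme can do so only on Lipschitz trajectories. The MLE, on the other hand, needs no assumption on the motion. This raises a question: *how much of the scheme's advantage can be kept by an estimator that must never fall more than $\varepsilon$ behind the MLE?*

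For a single Gaussian observation, constraints of this kind are classical. The MLE can be improved at no cost exactly when the dimension $d$ is at least three [12], [20], a fact connected with recurrence in [4]. Estimators that accept a limited excess risk in exchange for a local gain were studied by Hodges and Lehmann [11], Efron and Morris [7] and Bickel [3]. In prediction with expert advice, small regret against a distinguished baseline was considered in [8], [13]. Aggregation of estimators [1], [5], [15] costs a multiple of $\ln(1/\pi)$ against a competitor of prior weight $\pi$. Placing all but $O(\varepsilon)$ of the weight on the MLE therefore leads to a regret of order $\ln(1/\varepsilon)$ against the scheme.

We show that the true cost is much smaller, and we determine it up to a universal number of time steps. It is doubly logarithmic for $d=1$, an iterated logarithm for $d=2$, and bounded for $d\ge3$. To our knowledge, this sequential problem and these laws have not been considered before. We then remove the need to choose a learning rate. Finally, we show that for $d\le2$ the comparison with the MLE cannot be made at each time separately.

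## 2 The Framework

We work in the Gaussian location model of [2, Example 2.1], in any dimension. The observations are independent, with

$$X_t\sim\mathcal N(\lambda_t^\star,I_d),\qquad t=1,2,\dots,$$

where the *trajectory* $\lambda^\star=\{\lambda_t^\star\}$ is an arbitrary deterministic sequence in $\mathbb R^d$. A known variance $\sigma^2$ reduces to this case by scaling. The trajectory is *$K$-Lipschitz* if $\|\lambda^\star_{t+1}-\lambda^\star_t\|\le K$ for all $t$.

A *tracker* is a sequence $\delta=\{\delta_t\}$ in which $\delta_t$ is a Borel function of $X_1,\dots,X_t$. Its risk and its cumulative excess risk are

$$R_t(\delta,\lambda^\star):=\mathbb E\|\delta_t-\lambda_t^\star\|^2,\qquad \mathcal E_n(\delta,\lambda^\star):=\sum_{t=1}^n\big(R_t(\delta,\lambda^\star)-d\big).$$

The one-observation MLE is $\delta_t=X_t$, for which $\mathcal E_n=0$. The scheme of [2] is

$$\lambda_{t+1}=\lambda_t+\alpha(X_t-\lambda_t),\qquad 0<\alpha<1. \tag{2.1}$$

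We place the origin at its initial value, so that $\lambda_1=0$. We write $\delta_t^\alpha:=\lambda_{t+1}$ and $\beta:=1-\alpha$; the limiting case $\delta^1$ is the MLE. On a constant trajectory the risk of the scheme tends to $\alpha d/(2-\alpha)$, so its *stationary gain* over the MLE is

$$G_\alpha:=d-\frac{\alpha d}{2-\alpha}=\frac{2\beta d}{1+\beta},\qquad \beta d\le G_\alpha\le d .$$

If the parameter moves along a line at speed $K$, the risk tends instead to $d-G_\alpha+\beta^2K^2/\alpha^2$. Underestimating $K$ can thus produce an arbitrarily large loss at every step.

**Definition 2.1** A tracker $\delta$ is *$\varepsilon$-safe* if $\mathcal E_n(\delta,\lambda^\star)\le\varepsilon$ for every $n$ and every trajectory $\lambda^\star$. The *price of safety* is

$$P_d(\varepsilon,\alpha):=\inf_{\delta\ \varepsilon\text{-safe}}\ \sup_{n\ge0,\ \lambda^\star}\big[\mathcal E_n(\delta,\lambda^\star)-\mathcal E_n(\delta^\alpha,\lambda^\star)\big].$$

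The allowance $\varepsilon$ covers the whole life of the tracker. Restricting the definition to Lipschitz trajectories with unspecified constant would change nothing, since every finite sequence is the beginning of such a trajectory.

## 3 Statement of the Main Results

For $d\le 2$ define a sequence $\{A_k\}_{k\ge0}$ by

$$A_k:=2^{2^k}\quad\text{if } d=1,\qquad A_0:=1,\ \ A_{k+1}:=e^{A_k}\quad\text{if } d=2,$$

and set

$$\ell_d(x):=\min\{k\ge0:A_k\ge x\}.$$

Thus $\ell_1(x)=\log_2\ln x+O(1)$ for large $x$. Also $\ell_2(x)=\log^*x$, the number of times the logarithm must be applied to $x$ to reach a value at most one. For $d\ge3$ we set $\ell_d:=0$, including at $x=\infty$.

Three observations motivate our construction.

– **Savings can be observed.** Stein's unbiased risk estimate [21] keeps an account of the risk saved relative to the MLE. A tracker that opens this account with $\varepsilon$ and never overdraws it is $\varepsilon$-safe. Similar budgets appear in conservative bandits [22] and coin betting [18].

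– **Small stakes have large returns.** Shrinking $X_t$ slightly towards $X_{t-1}$, at a cost of at most $w$, can save an amount of order $\sqrt w$ if $d=1$ and $1/\ln(1/w)$ if $d=2$. Starting from $\varepsilon$, these maps reach order one after about $\ell_d(1/\varepsilon)$ iterations.

– **Lost stakes also hurt the scheme.** A stake is lost only if $\|X_t-X_{t-1}\|$ is large. The scheme then incurs a loss that compensates for our delay.

Our first theorem shows that this strategy is optimal.

**Theorem 3.1** *For all $d\ge1$, $0<\alpha<1$ and $\varepsilon>0$,*

$$\ell_d\Big(\frac{1-\alpha}{\varepsilon}\Big)-13\ \le\ \frac{P_d(\varepsilon,\alpha)}{G_\alpha}\ \le\ \ell_d\Big(\frac{1-\alpha}{\varepsilon}\Big)+46. \tag{3.1}$$

*Moreover, $P_d(0,\alpha)=\infty$ if $d\le2$, while $P_d(0,\alpha)\le46\,G_\alpha$ if $d\ge3$.*

**Remark 3.1** The ratio $P_d/G_\alpha$ counts how many steps' worth of gain must be given up. The theorem determines it within a window that does not depend on $d$, $\alpha$ or $\varepsilon$. The numerical constants have not been optimized.

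The tracker behind Theorem 3.1 depends on $\alpha$. The next one does not.

**Theorem 3.2** *Let $\varepsilon>0$, or $\varepsilon\ge0$ if $d\ge3$. There is an $\varepsilon$-safe tracker $\delta$ such that, for all $0<\alpha<1$, all $n\ge1$ and all trajectories,*

$$\mathcal E_n(\delta,\lambda^\star)-\mathcal E_n(\delta^\alpha,\lambda^\star)\le G_\alpha\,\ell_d(1/\varepsilon)+80\ln n+16d+212. \tag{3.2}$$

**Remark 3.2** For $d\le2$ the lower bound in (3.1) is reached at a horizon $n\le\ell_d(1/\varepsilon)$, where $\ln n$ is negligible as $\varepsilon\to0$. Hence the coefficient $G_\alpha$ in (3.2) cannot be reduced for any $\alpha$.

**Corollary 3.1** *On every $K$-Lipschitz trajectory, the tracker of Theorem 3.2 satisfies*

$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^nR_t(\delta,\lambda^\star)\le\inf_{0<\alpha<1}\Big\{\frac{\alpha d}{2-\alpha}+\frac{(1-\alpha)^2K^2}{\alpha^2}\Big\}<d .$$

On average over time, the optimally tuned bound of [2, Theorem 3.4] can therefore be had safely and without knowing $K$. When $K$ is known, [2, Corollary 3.1] gives the stronger property $\limsup_tR_t<d$. In low dimension no tracker, safe or not, has this property for all $K$.

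**Theorem 3.3** *Let $d\le2$, and suppose that a tracker satisfies $\liminf_tR_t(\delta,\lambda^\star)<d$ on some trajectory $\lambda^\star$. Then there is a trajectory $\tilde\lambda$ such that*

$$\sup_t\|\tilde\lambda_t-\lambda_t^\star\|<\infty\qquad\text{and}\qquad\limsup_{t\to\infty}R_t(\delta,\tilde\lambda)>d .$$

*In particular, if $\limsup_tR_t\le d$ on all Lipschitz trajectories, then $R_t\to d$ on all of them.*

## 4 Examples

### 4.1 A Target on the Line or in the Plane

Take $\beta/\varepsilon=10^{100}$. Then $\ell_1=9$ and $\ell_2=4$, and $\ell_2$ is still $4$ at $\beta/\varepsilon=10^{1000000}$. By comparison, the exponential weights of Section 6.4, used alone from the first step, give the regret bound $4\beta\ln(1+4\beta/\varepsilon)$. In the plane, the price of exact safety is infinite, while the price of any practical tolerance is a few dozen steps at most.

### 4.2 A Target in Space

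For $d\ge3$, consider the James–Stein type tracker

$$\delta_t=X_t-\frac{(d-2)(X_t-X_{t-1})}{1+\|X_t-X_{t-1}\|^2},\qquad X_0:=0 .$$

By (6.1) and (6.7) below it is $0$-safe. On a $K$-Lipschitz trajectory, Jensen's inequality gives $R_t\le d-(d-2)^2/(1+2d+K^2)$ for $t\ge2$. This classical computation shows that Theorem 3.3 fails for $d\ge3$.

### 4.3 The Bernoulli Distribution

A finite price does not follow from the general assumptions of [2]. Let $X_t$ be Bernoulli with mean $p_t\in[0,1]$, and suppose that the cumulative risk of $\delta$ never exceeds that of $X_t$ by more than $\varepsilon$. Trajectories with values in $\{0,1\}$ force $\sum_{t\le n}(\delta_t-x_t)^2\le\varepsilon$ for every binary string $x$. By the Cauchy–Schwarz inequality, the cumulative gain on any trajectory is then at most $\sqrt{\varepsilon n}$. The scheme gains linearly in $n$ when $p_t\equiv1/2$, so here the price is infinite for every $\varepsilon$.

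## 5 Conclusions

For a drifting Gaussian mean, the advantage of the scheme (2.1) is compatible with an arbitrarily small total loss to the MLE, and no knowledge of the drift is needed. Admissibility separates dimensions one and two from the higher ones. The price of safety also separates these two from each other, and in both it grows far more slowly than the logarithmic cost given by aggregation.

## 6 Proofs of the Main Results

### 6.1 Preliminaries

Let $\mathcal F_t:=\sigma(X_1,\dots,X_t)$, and let $B_s$ be the closed ball of radius $s$ centred at the origin. We recall Stein's identity [21]. If $X\sim\mathcal N(\theta,I_d)$ and $g:\mathbb R^d\to\mathbb R^d$ is locally Lipschitz, with $g$ and its derivatives of polynomial growth, then

$$\mathbb E\|X+g(X)-\theta\|^2-d=\mathbb E\,S[g](X),\qquad S[g]:=\|g\|^2+2\operatorname{div}g. \tag{6.1}$$

When $\delta_t=X_t+g(X_t)$ with $g$ determined by the past, we apply (6.1) conditionally on $\mathcal F_{t-1}$ and call $S[g](X_t)$ the *risk estimate* at time $t$.

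Put $Y_t:=X_t-\lambda_t$ and $D_t:=X_t-X_{t-1}$, with $X_0=Y_0=0$. Then

$$\delta_t^\alpha=X_t-\beta Y_t,\qquad Y_t=D_t+\beta Y_{t-1}, \tag{6.2}$$

so the risk estimate of the scheme is $S_t^\alpha:=\beta^2\|Y_t\|^2-2\beta d$. The mean of $Y_t$ is

$$\mu_t=\lambda_t^\star-\alpha\sum_{j=1}^{t-1}\beta^{j-1}\lambda^\star_{t-j},$$

and each coordinate of $Y_t$ has variance $1+\frac{\alpha}{1+\beta}(1-\beta^{2t-2})$. Therefore

$$\mathbb ES_t^\alpha=\beta^2\|\mu_t\|^2-G_\alpha-e_t,\qquad e_t:=\frac{d\alpha\beta^{2t}}{1+\beta},\qquad\sum_{t\ge1}e_t=\frac{d\beta^2}{(1+\beta)^2}\le\frac{G_\alpha}4. \tag{6.3}$$

Finally, set $c_k:=256(k+1)^4$. For $d\le 2$ we have

$$4k\sqrt{c_k}\le c_{k-1}\ \ (k\ge1),\qquad c_k\le A_{k+4}^{1/2}\ \ (k\ge0),\qquad A_{k+1}\ge2A_k\ \ (k\ge0). \tag{6.4}$$

The first inequality follows from $k+1\le2k$. The second follows by induction from $A_4\ge2^{16}$, $c_{k+1}\le16c_k$ and $A_{k+5}\ge256A_{k+4}$.

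### 6.2 Proof of Theorem 3.1: The Lower Bound

We need a quantitative form of the classical admissibility argument; compare [4] and the van Trees inequality [10]. For $0<z<1$ let

$$\Phi_1(z):=4\sqrt z,\qquad\Phi_2(z):=\frac{33}{\ln(1/z)} .$$

**Lemma 6.1** *Let $d\le2$, $s>0$, $w>0$ and $z:=s^2w<1$. There is a radius $H=H(s,w)$ with the following property. Let $\hat\theta$ be a function of $X\sim\mathcal N(\theta,I_d)$ and of an independent variable $Z$ whose law does not depend on $\theta$. Put $\gamma(\theta):=d-\mathbb E_\theta\|\hat\theta-\theta\|^2$. If $\gamma\ge-w$ on $B_H$, then*

$$\frac1{|B_s|}\int_{B_s}(\gamma+w)\le\frac{\Phi_d(z)}{s^2}.$$

*Proof* Let $u\ge0$ be Lipschitz, equal to $1$ on $B_s$ and to $0$ outside $B_H$. Give $\theta$ the density proportional to $u^2$, and put $\psi:=2\nabla u(\theta)/u(\theta)$, $\xi:=X-\theta$ and $h:=\hat\theta-X$. All three are square integrable. Integration by parts in $\theta$ gives $\mathbb E[\xi+\psi\mid X,Z]=0$. Hence

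$$\mathbb E\gamma(\theta)=-2\mathbb E\langle h,\xi\rangle-\mathbb E\|h\|^2=2\mathbb E\langle h,\psi\rangle-\mathbb E\|h\|^2\le\mathbb E\|\psi\|^2 .$$

Since $\gamma+w\ge0$ on $B_H$, it follows that

$$\int_{B_s}(\gamma+w)\le\int(\gamma+w)u^2\le4\int\|\nabla u\|^2+w\int u^2. \tag{6.5}$$

For $d=1$, take $H=s+3/\sqrt w$ and $u$ affine in $|\theta|$ between $s$ and $H$. The right side of (6.5), multiplied by $s^2/|B_s|$, equals $\frac73\sqrt z+z\le\Phi_1(z)$.

For $d=2$, take $H=sz^{-1/4}$ and $u=\ln(H/\|\theta\|)/\ln(H/s)$ on the annulus. The same quantity is at most $32/\ln(1/z)+\sqrt z\le\Phi_2(z)$. ∎

The horizon $n=0$ shows that $P_d\ge0$. We may therefore assume that $d\le2$ and $M:=\ell_d(\beta/\varepsilon)-5\ge1$. Put $a_k:=c_k/A_{k+4}$, so that $a_k\le A_{k+4}^{-1/2}<1$. We have

$$k^2\Phi_d(a_k/k^2)\le a_{k-1},\qquad k\ge1. \tag{6.6}$$

Indeed, the left side equals $4k\sqrt{c_k}/A_{k+3}$ if $d=1$ and is at most $66k^2/A_{k+3}$ if $d=2$. Also, $A_{M+4}<\beta/\varepsilon$ gives $\varepsilon\le\beta a_M$.

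Let $\delta$ be $\varepsilon$-safe. Draw $\lambda_1^\star,\dots,\lambda_M^\star$ independently, with $\lambda_t^\star$ uniform on $B_{s_t}$, where

$$s_t:=\frac{\beta^{-1/2}}{M+1-t}.$$

Let $\overline{\mathcal E}_t$ be the average of $\mathcal E_t(\delta,\lambda^\star)$ over this draw, and put $w_t:=\varepsilon-\overline{\mathcal E}_t$. We claim that

$$w_t\le\beta a_{M-t},\qquad0\le t\le M .$$

This holds for $t=0$. Assume it for $t-1$, and let $k:=M+1-t$. Fix $\lambda_t^\star=\theta\in\mathbb R^d$ while keeping the earlier parameters random. Then $\delta_t$ is an estimator of $\theta$ as in Lemma 6.1, with $Z=(X_1,\dots,X_{t-1})$; call its gain $\gamma_t(\theta)$. Averaging the safety inequality at horizon $t$ gives $\overline{\mathcal E}_{t-1}-\gamma_t(\theta)\le\varepsilon$. Thus $\gamma_t\ge-w_{t-1}\ge-\beta a_k$ on all of $\mathbb R^d$. Lemma 6.1 with $s=s_t$ and $w=\beta a_k$, followed by (6.6), yields

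$$w_t=w_{t-1}+\frac1{|B_{s_t}|}\int_{B_{s_t}}\gamma_t\le\beta k^2\Phi_d(a_k/k^2)\le\beta a_{k-1}.$$

This proves the claim. In particular, $\overline{\mathcal E}_M\ge-\beta\ge-G_\alpha$.

On each of the trajectories drawn, Young's convolution inequality gives

$$\sum_{t\le M}\|\mu_t\|^2\le4\sum_{t\le M}s_t^2\le\frac{4\pi^2}{6\beta}\le\frac7\beta .$$

By (6.3), $\mathcal E_M(\delta^\alpha,\lambda^\star)\le G_\alpha(7-M)$. On at least one trajectory, the regret at horizon $M$ is therefore at least

$$G_\alpha(M-8)=G_\alpha\big(\ell_d(\beta/\varepsilon)-13\big).$$

A $0$-safe tracker is $\varepsilon$-safe for every $\varepsilon>0$, so $P_d(0,\alpha)=\infty$ for $d\le2$. ∎

### 6.3 The First Stage of the Trackers

Set $z_0:=d/512$. For $k\ge1$ let $z_k:=1/(c_kA_k)$ if $d\le2$, and $z_k:=0$ if $d\ge3$. For $d\le2$ the formula $z_k=1/(c_kA_k)$ also holds at $k=0$, and $z_{k+1}\le z_k/2$ by (6.4).

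**Lemma 6.2** *For each $k\ge1$ there is a bounded Lipschitz field $g_k$ such that, almost everywhere,*

$$S[g_k]\le z_k-z_{k+1}\ \text{ on }\mathbb R^d,\qquad S[g_k]\le z_k-z_{k-1}\ \text{ on }B_k .$$

*Proof* For $d=1$ we use a limited translation rule [7]. Put $a:=\sqrt{z_k/2}$ and $g_k(y):=-a\max\{-1,\min\{y/k,1\}\}$. Then

$$S[g_k]\le\frac{z_k}2-\frac{2a}k\mathbf 1_{B_k}.$$

This suffices, since $2a/k\ge1/(k\sqrt{c_k}A_{k-1})\ge z_{k-1}$ by (6.4).

For $d=2$, put $L:=2+\frac12\ln(2/z_k)$, $r:=\|y\|$ and $g_k(y):=-f(r)y/r^2$, where

$$f(r):=\begin{cases}2r^2/(Lk^2),&r\le k,\\ 2/\big(L-\ln(r/k)\big),&k\le r\le ke^{L-2},\\ 1,&r\ge ke^{L-2}.\end{cases}$$

This field is bounded and Lipschitz, and $S[g_k]=(f^2-2rf')/r^2$. In the outer region $S[g_k]=r^{-2}\le e^{4-2L}=z_k/2$. In the middle region $S[g_k]=0$. In the inner region $S[g_k]\le-6/(Lk^2)$, because $L\ge2$. Finally,

$$L=2+\tfrac12\ln(2c_k)+\tfrac12A_{k-1}\le8kA_{k-1},$$

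so $6/(Lk^2)\ge z_{k-1}$.

For $d\ge3$, take $g_k(y):=-(d-2)y/(1+\|y\|^2)$ for all $k$. Differentiation gives

$$S[g_k](y)\le-\frac{(d-2)^2}{1+\|y\|^2}. \tag{6.7}$$

This is negative everywhere and at most $-z_0$ on $B_1$. ∎

The *first stage* depends on an integer $N\ge1$ and a nondecreasing positive sequence $\{\rho_t\}$. Start from the level $k_1:=N$. As long as $k_t\ge1$, set

$$\delta_t:=X_t+\rho_t^{-1/2}g_{k_t}\big(\rho_t^{-1/2}D_t\big),\qquad k_{t+1}:=\begin{cases}k_t-1,&\|D_t\|^2<\rho_tk_t^2,\\ k_t+1,&\text{otherwise.}\end{cases}$$

The stage ends at $\tau:=\inf\{t:k_{t+1}=0\}$, which may be infinite. Note that $\tau\ge N$ and $\{t\le\tau\}\in\mathcal F_{t-1}$. Let $S_t$ denote the risk estimate of $\delta_t$.

The next lemma bounds both the spending of the first stage and the gain of the scheme while that stage lasts.

**Lemma 6.3** *Let $n\ge1$ and $T:=\min\{\tau,n\}$. On every trajectory, almost surely,*

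$$\sum_{t\le T}S_t\le\frac{z_N}{\rho_1}-\frac{z_0}{\rho_\tau}\mathbf 1_{\{\tau\le n\}}. \tag{6.8}$$

*Moreover, for $0<\alpha<1$ and $m:=\#\{t:\rho_t<16d/\beta\}$,*

$$-\mathbb E\sum_{t\le T}S_t^\alpha\le G_\alpha(N+3)+4\beta dm. \tag{6.9}$$

*Proof* By scaling and Lemma 6.2,

$$S_t=\rho_t^{-1}S[g_{k_t}]\big(\rho_t^{-1/2}D_t\big)\le\frac{z_{k_t}-z_{k_{t+1}}}{\rho_t}.$$

Since $\rho_t$ is nondecreasing and $z_k\ge0$, the sum up to $T$ is at most $z_N/\rho_1-z_{k_{T+1}}/\rho_T$. This proves (6.8).

If $n\le N$, then $T=n$ and (6.9) follows from (6.3). Let $n>N$, so that $T\ge N$, and let $F$ count the upward moves at times $t\le T$. From $0\le k_{T+1}=N-T+2F$ we get $T\le N+2F$.

We have $k_t\ge\kappa_t:=\max\{N+1-t,1\}$ for $t\le T$. Except at $m$ times, an upward move therefore requires $\|D_t\|^2\ge16d\kappa_t^2/\beta$. By (6.2), $\|D_t\|^2\le2\|Y_t\|^2+2\|Y_{t-1}\|^2$. As $\kappa_t$ is nonincreasing,

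$$F\le m+\frac{\beta}{16d}\sum_{t\le T}\frac{\|D_t\|^2}{\kappa_t^2}\le m+\frac\beta{4d}\sum_{t\le T}\frac{\|Y_t\|^2}{\kappa_{t+1}^2}.$$

Insert these bounds in $-\sum_{t\le T}S_t^\alpha=2\beta dT-\beta^2\sum_{t\le T}\|Y_t\|^2$. The terms with $t>N$ cancel, because $\kappa_{t+1}=1$ there. We obtain

$$\begin{aligned}-\sum_{t\le T}S_t^\alpha&\le4\beta dm+2\beta dN-\beta^2\sum_{t\le N}(1-\kappa_{t+1}^{-2})\|Y_t\|^2\\&=4\beta dm+\sum_{t\le N}\Big[2\beta d\,\kappa_{t+1}^{-2}-(1-\kappa_{t+1}^{-2})S_t^\alpha\Big].\end{aligned}$$

The right side no longer involves the stopping time. By (6.3), its expectation is at most

$$4\beta dm+G_\alpha N+\frac{G_\alpha}4+(2\beta d-G_\alpha)\Big(1+\frac{\pi^2}6\Big).$$

Since $2\beta d-G_\alpha=\beta G_\alpha\le G_\alpha$, this proves (6.9). ∎

### 6.4 Proof of Theorem 3.1: The Upper Bound

Run the first stage with $\rho_t\equiv\rho:=16d/\beta$ and $N:=\ell_d(\beta/\varepsilon)+1$. Then

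$$m=0,\qquad z_0/\rho=2^{-13}\beta,\qquad z_N/\rho\le\min\{\varepsilon,2^{-13}\beta\}.$$

For $d\ge3$ we have $z_N=0$, so the argument also covers $\varepsilon=0$.

After time $\tau$ we mix the MLE and the scheme by exponential weights on their risk estimates, following the idea of Leung and Barron [15]. Define $p$ by $1-p=\exp(-2^{-15})$, and put

$$\Psi(x):=-4\beta\ln\big(1-p+pe^{-x/(4\beta)}\big),\qquad C_t:=\sum_{\tau<s\le t}S_s^\alpha .$$

For $t>\tau$ set

$$\delta_t:=X_t-\omega_t\beta Y_t,\qquad\omega_t:=\Psi'(C_t)\in(0,1).$$

We have $\Psi''=-\Psi'(1-\Psi')/(4\beta)$, and the gradient of $C_t$ with respect to $X_t$ is $2\beta^2Y_t$. The risk estimate of $\delta_t$ is thus

$$S_t=\omega_t^2\beta^2\|Y_t\|^2-2\omega_t\beta d+\omega_t(1-\omega_t)\beta^2\|Y_t\|^2=\Psi'(C_t)(C_t-C_{t-1}).$$

By concavity, $S_t\le\Psi(C_t)-\Psi(C_{t-1})$. Since $\Psi(0)=0$ and $1/p\le1+2^{15}$, on $\{\tau<n\}$ we get

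$$\sum_{\tau<t\le n}S_t\le\Psi(C_n)\le\min\Big\{4\beta\ln\frac1{1-p},\ C_n+4\beta\ln\frac1p\Big\}\le\min\{2^{-13}\beta,\ C_n+41.6\beta\}.$$

The first bound in the minimum, together with (6.8), gives $\sum_{t\le n}S_t\le\varepsilon$ almost surely. Hence $\delta$ is $\varepsilon$-safe. The second bound, together with (6.8) and (6.9), gives

$$\mathcal E_n(\delta,\lambda^\star)-\mathcal E_n(\delta^\alpha,\lambda^\star)\le2^{-13}\beta+G_\alpha(N+3)+41.6\beta\le G_\alpha\big(\ell_d(\beta/\varepsilon)+46\big).$$

This completes the proof. ∎

### 6.5 Proof of Theorem 3.2

Run the first stage with $\rho_t:=16dt$ and $N:=\ell_d(1/\varepsilon)+1$. Now

$$m\le1/\beta\ \text{ for every }\alpha,\qquad z_0/\rho_\tau=2^{-13}/\tau,\qquad z_N/\rho_1\le\min\{\varepsilon,1\}.$$

Let $J$ be the set of dyadic rationals in $[0,1)$. On $\{\tau<\infty\}$ define a probability on $J$ by

$$\pi(0):=\exp(-2^{-17}/\tau),\qquad\pi(i2^{-j}):=2\big(1-\pi(0)\big)4^{-j}\quad(i\text{ odd},\ 0<i<2^j).$$

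The second stage is a sequential use of $Q$-aggregation [6], and the proof below adapts Bellec's argument for affine estimators [1].

**Lemma 6.4** *The tracker can be continued after $\tau$ so that, for all $b\in J$, all $n$ and all trajectories,*

$$\mathbb E\sum_{\tau<t\le n}\big(\|\delta_t-\lambda_t^\star\|^2-\|\delta_t^{1-b}-\lambda_t^\star\|^2\big)\le16\,\mathbb E\Big[\mathbf 1_{\{\tau<n\}}\ln\frac1{\pi(b)}\Big].$$

*Proof* Let $\eta:=1/16$ and $p_\tau:=\pi$. At a time $t>\tau$ put, for $a\in J$,

$$h_a:=\delta_t^{1-a}-X_t,\qquad q_a(h):=\langle h,h_a\rangle+\tfrac12\|h_a\|^2-2da .$$

All the $h_a$ have norm at most $2\max_{s\le t}\|X_s\|$. Let $\bar h$ be the unique minimizer of the strongly convex function

$$h\mapsto\tfrac12\|h\|^2+\eta^{-1}\ln\sum_ap_{t-1}(a)e^{-\eta q_a(h)} .$$

Set $\delta_t:=X_t+\bar h$, and let $p_t(a)$ be the probability proportional to $p_{t-1}(a)e^{-\eta q_a(\bar h)}$. The first order condition reads $\bar h=\sum_ap_t(a)h_a$.

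Fix $b\in J$, write $\xi:=X_t-\lambda_t^\star$, and let

$$U_a:=2\langle\xi,h_a-h_b\rangle+2d(a-b)-\tfrac12\|h_a-h_b\|^2 .$$

Then $U_a+q_a(\bar h)-q_b(\bar h)=\langle2\xi+\bar h+h_b,h_a-h_b\rangle$. The $p_t$-average of this expression is $\Delta_t:=\|\xi+\bar h\|^2-\|\xi+h_b\|^2$, the summand in the statement. By Jensen's inequality,

$$e^{\eta\Delta_t}\le\frac{p_t(b)}{p_{t-1}(b)}\,W_t,\qquad W_t:=\sum_ap_{t-1}(a)e^{\eta U_a}.$$

Taking logarithms and summing, we obtain on $\{\tau<n\}$

$$\eta\sum_{\tau<t\le n}\Delta_t\le\ln\frac1{\pi(b)}+\sum_{\tau<t\le n}(W_t-1).$$

It remains to show that $\mathbb E[e^{\eta U_a}\mid\mathcal F_{t-1}]\le1$. We can write $h_a-h_b=v+c\xi$, where $v$ is $\mathcal F_{t-1}$-measurable and $c=b-a\in[-1,1]$. With $V:=1-4\eta c+\eta c^2$, Gaussian integration gives

$$\mathbb E[e^{\eta U_a}\mid\mathcal F_{t-1}]=V^{-d/2}e^{-2\eta dc}\exp\Big\{\frac{\eta\|v\|^2}2\Big(\frac{\eta(2-c)^2}V-1\Big)\Big\}.$$

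The last factor is at most one because $4\eta\le1$. The product of the first two is at most one because $V=1-c/4+c^2/16\ge e^{-c/4}$. ∎

Since $\{t\le\tau\}\in\mathcal F_{t-1}$, Stein's identity and Lemma 6.4 give, for $b\in J$,

$$\mathcal E_n(\delta,\lambda^\star)-\mathcal E_n(\delta^{1-b},\lambda^\star)\le\mathbb E\sum_{t\le T}\big(S_t-S_t^{1-b}\big)+16\,\mathbb E\Big[\mathbf 1_{\{\tau<n\}}\ln\frac1{\pi(b)}\Big]. \tag{6.10}$$

Take $b=0$. Then $S^1_t=0$ and $16\ln(1/\pi(0))=z_0/\rho_\tau$, so (6.8) yields $\mathcal E_n(\delta,\lambda^\star)\le\min\{\varepsilon,1\}$. This proves safety. It also proves (3.2) whenever $\mathcal E_n(\delta^\alpha,\lambda^\star)>0$.

Assume now that $\mathcal E_n(\delta^\alpha,\lambda^\star)\le0$. Choose $j\ge1$ with $n^2\le2^j\le2n^2$, and let $b:=2^{-j}\lfloor2^j\beta\rfloor$. On $\{\tau<n\}$ we have $1/(1-\pi(0))\le2^{18}n$, and hence $1/\pi(b)\le2^{19}n^5$. Using Lemma 6.3 in (6.10), together with $G_{1-b}\le G_\alpha\le d$, we find

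$$\mathcal E_n(\delta,\lambda^\star)-\mathcal E_n(\delta^{1-b},\lambda^\star)\le G_\alpha\ell_d(1/\varepsilon)+8d+80\ln n+212. \tag{6.11}$$

For $b=0$ this already follows from the preceding paragraph.

It remains to pass from $b$ to $\beta$. Let $Y_t'$ be the analogue of $Y_t$ for the rate $1-b$. By (6.2),

$$Y'_t-Y_t=-(\beta-b)\sum_{i=1}^{t-1}b^{i-1}Y_{t-i}.$$

Since $0\le\beta-b\le n^{-2}$, Young's inequality gives $\sum_{t\le n}\|Y_t'\|^2\le(1+1/n)^2\sum_{t\le n}\|Y_t\|^2$. Our assumption implies $\beta^2\,\mathbb E\sum_{t\le n}\|Y_t\|^2\le2dn$. Therefore

$$\mathcal E_n(\delta^{1-b},\lambda^\star)\le\Big(1+\frac3n\Big)\beta^2\,\mathbb E\sum_{t\le n}\|Y_t\|^2-2\beta dn+\frac{2d}n\le\mathcal E_n(\delta^\alpha,\lambda^\star)+8d .$$

Combined with (6.11), this proves (3.2). ∎

### 6.6 Proof of Corollary 3.1

By (6.2), $\|\mu_t\|\le K+\beta\|\mu_{t-1}\|$ for $t\ge2$, so $\limsup_t\|\mu_t\|\le K/\alpha$. Dividing (3.2) by $n$ and using (6.3) bounds the limit superior by $d-G_\alpha+\beta^2K^2/\alpha^2$ for every $\alpha$. Since $G_\alpha\ge\beta d$, this is less than $d$ for small $\beta$. ∎

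### 6.7 Proof of Theorem 3.3

After translating the observation and the estimate at each time $t$ by $\lambda_t^\star$, we may assume that $\lambda^\star=0$. There are then $c\in(0,d)$ and an infinite set $I$ of times such that $R_t(\delta,0)\le d-c$ for $t\in I$.

*Step 1: a gain at the origin forces a loss nearby.* We find $w\in(0,1)$ and $H\ge1$, depending only on $c$ and $d$, such that any estimator as in Lemma 6.1 with $\gamma(0)\ge c$ has $\gamma<-w$ somewhere in $B_H$.

Let $\varphi$ be the standard Gaussian density. For a unit vector $\nu$ and $0\le r\le1$, convexity of the exponential gives

$$\varphi(x-r\nu)\le\varphi(x)+2r\varphi(x-\nu).$$

If $\gamma\ge-1$ on $B_1$, then $\mathbb E_\nu\|\hat\theta\|^2\le(1+\sqrt3)^2<8$. If also $\gamma(0)\ge c$, the risk at $r\nu$ is at most $(r+\sqrt{d-c+16r})^2$. Hence $\gamma\ge c/2$ on $B_s$, for some $s\in(0,1)$ depending only on $c$ and $d$.

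Choose $w\in(0,1)$ with $\Phi_d(s^2w)<s^2c/2$, and put $H:=\max\{1,H(s,w)\}$. Then $\gamma(0)\ge c$ and $\gamma\ge-w$ on $B_H$ would together contradict Lemma 6.1.

*Step 2: infinitely many perturbations can be hidden.* Let $\hat\delta_t$ be the projection of $\delta_t$ onto $B_H$. On trajectories with values in $B_H$, its loss is at most that of $\delta_t$ and at most $4H^2$. By Step 1, for each $t\in I$ there is $u_t\in B_H$ such that $\hat\delta_t$ has risk greater than $d+w$ when the parameter is $u_t$ at time $t$ and zero before.

Split $I$ into consecutive finite blocks $I_1,I_2,\dots$, and choose $t_j\in I_j$ uniformly and independently. Let $\tilde\lambda$ equal $u_{t_j}$ at time $t_j$ and zero at all other times. Averaged over $t_j$, the law of $\{X_t\}_{t\in I_j}$ has density

$$Q_j:=\frac1{|I_j|}\sum_{t\in I_j}\exp\big(\langle u_t,X_t\rangle-\tfrac12\|u_t\|^2\big)$$

with respect to its law under the zero trajectory. Under that law the summands are independent, with mean one and variance at most $e^{H^2}$. Thus $\mathbb E_0|Q_j-1|\le e^{H^2/2}|I_j|^{-1/2}$, and we take the blocks so large that

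$$\sum_j\mathbb E_0|Q_j-1|\le\frac w{8H^2}.$$

Condition on $t_j$. The law of $(X_1,\dots,X_{t_j})$ then has density $Q_1\cdots Q_{j-1}$ with respect to the law in which only time $t_j$ is perturbed. By independence, this density is within $w/(8H^2)$ of one in $L^1$. The loss is at most $4H^2$, so the average of $R_{t_j}(\hat\delta,\tilde\lambda)$ over the random trajectory is at least $d+w/2$ for every $j$.

These risks are uniformly bounded. By the reverse Fatou lemma, some realization $\tilde\lambda$ satisfies

$$\limsup_{j\to\infty}R_{t_j}(\delta,\tilde\lambda)\ge\limsup_{j\to\infty}R_{t_j}(\hat\delta,\tilde\lambda)\ge d+\frac w2 .$$

The last assertion of the theorem follows because a bounded perturbation of a Lipschitz trajectory is Lipschitz. ∎

## References

1. Bellec, P.C.: Optimal bounds for aggregation of affine estimators. The Annals of Statistics **46**(1), 30–59 (2018)
2. Bernardi, E., Lanconelli, A., Lauria, C.S.A.: Tracking time varying parameters via online simplified maximum likelihood. Journal of Optimization Theory and Applications **206**, 21 (2025)
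3. Bickel, P.J.: Minimax estimation of the mean of a normal distribution subject to doing well at a point. In: Recent Advances in Statistics, pp. 511–528. Academic Press (1983)
4. Brown, L.D.: Admissible estimators, recurrent diffusions, and insoluble boundary value problems. The Annals of Mathematical Statistics **42**(3), 855–903 (1971)
5. Dalalyan, A.S., Salmon, J.: Sharp oracle inequalities for aggregation of affine estimators. The Annals of Statistics **40**(4), 2327–2355 (2012)
6. Dai, D., Rigollet, P., Xia, L., Zhang, T.: Aggregation of affine estimators. Electronic Journal of Statistics **8**, 302–327 (2014)
7. Efron, B., Morris, C.: Limiting the risk of Bayes and empirical Bayes estimators, Part I: the Bayes case. Journal of the American Statistical Association **66**, 807–815 (1971)
8. Even-Dar, E., Kearns, M., Mansour, Y., Wortman, J.: Regret to the best vs. regret to the average. Machine Learning **72**, 21–37 (2008)
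9. Garber, D., Hazan, E.: Universal MMSE filtering with logarithmic adaptive regret. arXiv:1111.1136 (2011)
10. Gill, R.D., Levit, B.Y.: Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli **1**, 59–79 (1995)
11. Hodges, J.L., Lehmann, E.L.: The use of previous experience in reaching statistical decisions. The Annals of Mathematical Statistics **23**(3), 396–407 (1952)
12. James, W., Stein, C.: Estimation with quadratic loss. In: Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability, vol. 1, pp. 361–379 (1961)
13. Kapralov, M., Panigrahy, R.: Prediction strategies without loss. In: Advances in Neural Information Processing Systems, vol. 24 (2011)
14. Lanconelli, A., Lauria, C.S.A.: Maximum likelihood with a time varying parameter. Statistical Papers **65**(4), 2555–2566 (2024)
15. Leung, G., Barron, A.R.: Information theory and mixing least-squares regressions. IEEE Transactions on Information Theory **52**(8), 3396–3410 (2006)
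16. Lillo, F., Livieri, G., Palmari, G.: Online learning of scale parameters in score-driven filters. arXiv:2608.09218 (2026)
17. Moon, T., Weissman, T.: Universal FIR MMSE filtering. IEEE Transactions on Signal Processing **57**(3), 1068–1083 (2009)
18. Orabona, F., Pál, D.: Coin betting and parameter-free online learning. In: Advances in Neural Information Processing Systems, vol. 29 (2016)
19. Polyak, B.T.: Introduction to Optimization. Optimization Software (1987)
20. Stein, C.: Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In: Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability, vol. 1, pp. 197–206 (1956)
21. Stein, C.: Estimation of the mean of a multivariate normal distribution. The Annals of Statistics **9**(6), 1135–1151 (1981)
22. Wu, Y., Shariff, R., Lattimore, T., Szepesvári, C.: Conservative bandits. In: Proceedings of the 33rd International Conference on Machine Learning, pp. 1254–1262 (2016)
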